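# Estimation of a Determinantal Point Process from Logarithmically Many Samples: Per-Item Guarantees without Sparsity

Claude

*Autonomous unpublished manuscript*

## Abstract

A determinantal point process (DPP) on $N$ items with a real symmetric kernel has about $N^2/2$ parameters. Existing guarantees for its estimation need either about as many samples or structural assumptions on the kernel. We consider $n$ independent samples from an arbitrary such DPP and study the error per item, that is, the Kullback–Leibler divergence divided by $N$.

We prove that, as $N$ grows, this error can tend to zero uniformly over all kernels if and only if $n/\log N\to\infty$. The key is a dimension-free inequality by which entrywise close kernels define laws that are close per item. As a consequence, the global minimizers of the $\ell_1$-penalized likelihood criterion, with a suitable weight and eigenvalue floor, are consistent without any sparsity assumption. A second penalty yields a polynomial rate. For any fixed accuracy, we give an algorithm which returns a kernel from $O(\log N)$ samples in $O(N^3)$ operations. For kernels whose spectrum is bounded away from $0$ and $1$, and for $\log N\ll n\ll N^2$, the minimax error per item is $(\log N/n)^{1/2+o(1)}$.

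## 1 Introduction

Random subsets whose elements repel each other are useful in recommendation, summarization and experimental design. Determinantal point processes, which originate in the description of fermions (Macchi, 1975), are a standard model for such subsets (Kulesza & Taskar, 2012). A DPP on $N$ items is specified by an $N\times N$ kernel matrix, which usually has to be learned from observed subsets.

The usual criterion is the likelihood (Gillenwater et al., 2014; Mariet & Sra, 2015). Its maximization is $\mathcal{NP}$-hard (Grigorescu et al., 2022). Moreover, Anonymous (n.d.) showed that the maximum over L-ensembles need not be attained for a finite sample, and proposed penalized criteria with a proximal algorithm. In one of their experiments, an $\ell_1$ penalty improves the estimate although the true kernel is drawn at random with no sparsity imposed. This raises two questions. Why should a sparsity penalty suit a dense kernel? And how many samples does a regularized estimator need when nothing is assumed about the kernel?

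This paper answers both questions for the excess negative log-likelihood per item. We show that the small entries of a kernel have little effect on the law, even when they are numerous enough to determine its spectrum. Every DPP is therefore close, per item, to an L-ensemble with a bounded number of nonzero entries in each row. It follows that a number of samples proportional to $\log N$ suffices for any fixed accuracy. This order is optimal, and it is reached both by penalized likelihood and by a polynomial-time algorithm.

### 1.1 Related works

Brunel et al. (2017) studied the maximum likelihood estimator for fixed $N$ and $n\to\infty$. Non-asymptotic bounds in Hellinger distance are due to Baraud (2013; 2026). For an unrestricted kernel, the latter work obtains an error of order $N\sqrt{(\log n)/n}$. This loss is more demanding than ours, and the bound is informative only when $n$ exceeds $N^2$. Urschel et al. (2017) recover the kernel entrywise from $O(\log N)$ samples, provided that its nonzero entries are bounded away from zero and that its graph has bounded cycle sparsity. Our algorithm borrows their recovery of signs by linear algebra over $\mathbb F_2$, but needs neither assumption.

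On the probabilistic side, Lyons & Thom (2016) bound the transport distance between two DPPs by the nuclear norm of the difference of their kernels. Mészáros (2020) proves convergence of the entropy per item along locally convergent sequences of kernels, under a tightness condition. Neither result allows one to discard many small entries which together carry a fixed share of the Frobenius norm, and this is the step needed here. Our proof uses stochastic localization (Eldan, 2013). For a DPP, the resulting equation is the one known in physics for continuously monitored free fermions (Cao et al., 2019). What we add is the stability of this equation in entrywise norms.

Finally, Soloff et al. (2020) obtained a rate $\sqrt{\log N/n}$ per coordinate for Gaussian models with nonnegative partial correlations. No such sign condition is imposed on the kernel here.

### 1.2 Organization of the paper

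Section 2 introduces the model and the loss. Section 3 states the continuity and approximation properties of DPPs. They are applied to regularized criteria in Section 4 and to an algorithm in Section 5. Section 6 deals with the optimal number of samples, and Section 7 concludes. Proofs are in the appendices.

**Notation:**

- The ground set is $\mathcal X=\{1,\dots,N\}$. Whenever $\log N$ appears, $N\ge2$. We write $\xi=(\log N)/n$.
- $\mathcal K$ is the set of real symmetric matrices with $0\preceq K\preceq I$, and $\mathcal K_\delta$ is the subset where $\delta I\preceq K\preceq(1-\delta)I$.
- $\|M\|_p=(\sum_{i,j}|M_{ij}|^p)^{1/p}$ is the entrywise norm and $\|M\|_{\rm op}$ is the spectral norm. We set $\|M\|_{\rm row}=\max_i\sum_j|M_{ij}|$, which dominates $\|M\|_{\rm op}$ for symmetric $M$.
- The entrywise product is $\circ$, and $\operatorname{Diag}(M)$ is the diagonal part of $M$. The diagonal matrix $D_X$ has entries $+1$ on $X$ and $-1$ elsewhere.
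- $C$ and $c$ are positive absolute constants whose values may change from line to line.

## 2 Problem statement

### 2.1 Determinantal point processes

For $K\in\mathcal K$, the DPP $P_K$ is the law of a random set $\mathbf X$ such that $\mathbb P(J\subseteq\mathbf X)=\det K_J$ for all $J\subseteq\mathcal X$. Equivalently,

$$P_K(X)=2^{-N}\det\big(I+D_X(2K-I)\big).\tag{1}$$

For $L\succ0$, the L-ensemble $Q_L(X)=\det L_X/\det(L+I)$ is the DPP with kernel $K(L)=L(L+I)^{-1}$. Flipping the membership of each item independently with probability $\delta$ turns $P_K$ into the DPP with kernel

$$K^{[\delta]}=\delta I+(1-2\delta)K .$$

DPPs are strongly Rayleigh measures. By the concentration inequality of Pemantle & Peres (2014), every function $\phi$ which is $1$-Lipschitz for the Hamming distance therefore satisfies

$$(\forall s\in\mathbb R)\qquad \mathbb E\,e^{s(\phi(\mathbf X)-\mathbb E\phi(\mathbf X))}\le e^{Cs^2N}.\tag{2}$$

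### 2.2 Likelihood criterion and estimation error

The samples $X_1,\dots,X_n$ are independent with law $P_K$, where $K\in\mathcal K$ is unknown. The eigenvalues $0$ and $1$ are allowed. The likelihood criterion and its mean are

$$f_{\rm ML}(L)=-\frac1n\sum_{t=1}^n\log Q_L(X_t),\qquad \bar f(L)=\mathsf H(P_K)+\mathrm{KL}(P_K\|Q_L),$$

where $\mathsf H$ is the entropy. The error per item of an estimate $\hat P$ is $\mathrm{KL}(P_K\|\hat P)/N$. This normalization suits processes which select a sizeable fraction of the items. Smaller sets are treated in Section 6.2.

We also use the transport distance $W(P,Q)$, the minimum of $\mathbb E|\mathbf X\triangle\mathbf X'|$ over all couplings of $P$ and $Q$. By (2), the variational formula for $\mathrm{KL}$ and Kantorovich duality, any law $P$ satisfies

$$W(P,P_K)\le C\sqrt{N\,\mathrm{KL}(P\|P_K)}.\tag{3}$$

Conversely, if $b^{-1}I\preceq L\preceq bI$ and $W=W(P,Q_L)$, then

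$$\mathrm{KL}(P\|Q_L)\le W\log(ebN/W).\tag{4}$$

This is a standard argument (see Polyanskiy & Wu, 2016). For $i\notin X$, the ratio $\det L_{X\cup\{i\}}/\det L_X$ is a Schur complement and lies in $[b^{-1},b]$, so $\log Q_L$ is $(\log b)$-Lipschitz. An optimal coupling then gives $\mathbb E_P[-\log Q_L]\le\mathsf H(Q_L)+W\log b$. It also gives $\mathsf H(Q_L)-\mathsf H(P)\le\mathsf H(\mathbf X\triangle\mathbf X')\le W\log(eN/W)$.

## 3 Properties of the DPP model

### 3.1 Continuity with respect to the entries

All our results rest on the following inequality.

**Theorem 1** *Let $K,K'\in\mathcal K$, $\delta\in(0,1/2]$ and $2\le p<\infty$. Then*

$$\mathrm{KL}\big(P_{K^{[\delta]}}\,\|\,P_{K'^{[\delta]}}\big)\le(2\delta)^{-8(p-1)}\,N^{1-2/p}\,\|K-K'\|_p^2 .\tag{5}$$

*If $K'=\operatorname{Diag}(K)=I/2$, the left-hand side is also at most $(2\delta)^{-48}\|K-K'\|_4^4$.*

The proof in Appendix A reveals the sample gradually through Gaussian noise and follows the two conditional kernels. The useful case is $p>2$. The rows of $K-K'$ have Euclidean norm at most one, so that

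$$\|K-K'\|_p^p\le N\|K-K'\|_\infty^{p-2}.\tag{6}$$

The bound per item then depends only on the largest entry of $K-K'$. The noise $\delta$ can be removed at the price of a smaller exponent (Appendix B).

**Proposition 1** *Let $K,K'\in\mathcal K$ satisfy $\|K-K'\|_3^3\le uN$ with $u\in(0,1]$, which holds in particular if $\|K-K'\|_\infty\le u$. Then*

$$W(P_K,P_{K'})\le CNu^{1/27}.$$

*If moreover $K'=K(L)$ with $b^{-1}I\preceq L\preceq bI$, then $\mathrm{KL}(P_K\|Q_L)\le CNu^{1/27}\log(eb/u)$.*

For example, let $U$ be a symmetric orthogonal matrix with entries $\pm N^{-1/2}$. The projection $(I+U)/2$ is at nuclear distance $N/2$ from $I/2$. Its DPP can nevertheless be coupled with independent fair coins so that they disagree on $o(N)$ items on average. Gaussian models behave differently: the covariance matrices $I$ and $I+U/2$ define laws whose divergence is proportional to $N$.

### 3.2 Approximation by sparse kernels

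Setting the small entries of $K$ to zero may move its spectrum far outside $[0,1]$. We restore a valid kernel by a variant of the method of Frank & Wolfe (1956) which preserves sparsity.

Fix $\tau\in(0,1/4)$ and a polynomial $\chi$ such that $0\le\chi(u)\le1$ and $u\chi(u)\le\min(u,0)+\tau$ on $[-9,9]$. A Bernstein approximation of a steep ramp has these properties. For a symmetric matrix $A$, start from $Z_0=0$ and iterate

$$G_j=(Z_j-A)\circ|Z_j-A|,\qquad Z_{j+1}=(1-\tau)Z_j+\tau\chi(G_j),\tag{7}$$

where $|\cdot|$ acts entrywise and $\chi(G_j)$ is a matrix polynomial. Let $\Phi(A)$ be the iterate reached after $\lceil\tau^{-1}\log\tau^{-1}\rceil$ steps.

**Proposition 2** *If the rows of $A$ have Euclidean norm at most $2$, then $\Phi(A)\in\mathcal K$. If in addition $\|A-K\|_\infty\le\tau$ for some $K\in\mathcal K$, then $\|\Phi(A)-K\|_3^3\le C\tau N$.*

This proposition and the next theorem are proved in Appendix C.

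**Theorem 2** *Let $K\in\mathcal K$.*

*(i) For every $\varepsilon>0$ there are an integer $d$, depending only on $\varepsilon$, and a matrix $L$ with at most $d$ nonzero entries per row, such that $d^{-1}I\preceq L\preceq dI$ and $\mathrm{KL}(P_K\|Q_L)\le\varepsilon N$.*

*(ii) For every $R\ge1$ there is $L\succ0$ such that $\|L-L^{-1}\|_{\rm row}\le R$ and $\mathrm{KL}(P_K\|Q_L)\le CNR^{-1/27}\log(2R)$.*

Thus a sparse model is always available, at a small cost per item, whatever the true kernel.

## 4 Regularized criteria

We consider two estimators, defined for $\nu>0$ by

$$\hat L_1\in\operatorname*{arg\,min}_{L\succeq\nu I}\ f_{\rm ML}(L)+\nu\|L\|_1,\tag{8}$$

$$\hat L_2\in\operatorname*{arg\,min}_{L\succ0}\ f_{\rm ML}(L)+\nu N\|L-L^{-1}\|_{\rm row}.\tag{9}$$

Criterion (8) is the $\ell_1$ criterion of Anonymous (n.d.), with the eigenvalue floor set equal to $\nu$. The penalty in (9) is suggested by Theorem 2(ii). It diverges when an eigenvalue tends to $0$ or to $\infty$, so no floor is needed. Both criteria have compact sublevel sets, and positive definite minimizers exist for every data set.

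**Theorem 3** *Assume $\xi=(\log N)/n\le1$ and take $\nu=\xi^{1/5}$. There is a universal function $\omega$, with $\omega(\xi)\to0$ as $\xi\to0$, such that for every $K\in\mathcal K$ and every choice of global minimizers,*

$$\frac1N\,\mathbb E\,\mathrm{KL}(P_K\|Q_{\hat L_1})\le\omega(\xi),\qquad \frac1N\,\mathbb E\,\mathrm{KL}(P_K\|Q_{\hat L_2})\le C\,\xi^{1/150}.$$

The proof is in Appendix D, and the exponent has not been optimized. The tuning does not depend on $K$. The theorem applies even when the whole data set, which has $nN$ bits, is much smaller than the number of parameters. By (3), the fitted and true processes can also be coupled so as to disagree on a vanishing fraction of the items.

## 5 Polynomial-time algorithm

Theorem 3 concerns global minimizers, which descent methods are not guaranteed to find. We now give a direct construction. Its parameters $\tau,m,\gamma$ depend only on the target accuracy and are fixed in Appendix E.

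Let $\hat\Delta_J$ be the fraction of samples containing $J$. We fix once and for all a finite catalogue of kernels such that the principal minors of any kernel of size at most $m$ are matched within $\gamma$ by a member of the catalogue.

---

**Alg. 1** Kernel estimation from local statistics

1. Compute $a_{ij}=\max(\hat\Delta_{\{i\}}\hat\Delta_{\{j\}}-\hat\Delta_{\{i,j\}},0)^{1/2}$ for $i\ne j$. Let $\Gamma$ be the graph of the pairs with $a_{ij}\ge\tau/2$.
2. For each cycle of $\Gamma$ of length at most $m$, find in the catalogue a kernel on its vertices whose principal minors are within $2\gamma$ of the $\hat\Delta_J$. Record the sign of the product of its entries along the cycle.
3. By Gaussian elimination over $\mathbb F_2$, find edge signs $\sigma_{ij}$ whose products along these cycles are the recorded signs.
4. Set $\hat A_{ii}=\hat\Delta_{\{i\}}$, $\hat A_{ij}=\sigma_{ij}a_{ij}$ on the edges of $\Gamma$, and $\hat A_{ij}=0$ elsewhere.
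5. Return $\hat K=\Phi(\hat A)^{[\tau]}$.

Stop and return $I/2$ if a degree of $\Gamma$ exceeds $8\tau^{-2}$, if a step has no solution, or if a row of $\hat A$ has Euclidean norm above $2$.

---

**Theorem 4** *For every $\varepsilon>0$ there are parameters $\tau,m,\gamma$ and a constant $C_\varepsilon$ with the following property. For every $N\ge2$ and $K\in\mathcal K$, Alg. 1 run on $n=\lceil C_\varepsilon\log N\rceil$ samples performs $O_\varepsilon(N^3)$ arithmetic operations and returns a kernel $0\prec\hat K\prec I$. With probability at least $1-1/N$,*

$$\mathrm{KL}(P_K\|P_{\hat K})\le\varepsilon N .$$

The signs found in Step 3 may be wrong along long cycles, so $\hat K$ need not be close to $K$, even up to sign changes of rows and columns. The proof shows that such errors hardly affect the likelihood. The dependence on $\varepsilon$ comes from a compactness argument, and we make no claim of practical efficiency.

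## 6 Optimal number of samples

### 6.1 Minimax bounds

In this section an estimator may return any probability law on the subsets of $\mathcal X$. The following result is proved in Appendix F.

**Theorem 5** *(i) If $1\le n\le cN^2$, then for every estimator $\hat P$ there is $K\in\mathcal K_{1/4}$ such that, with probability at least $1/2$,*

$$\frac1N\mathrm{KL}(P_K\|\hat P)\ge c\,\min\Big\{1,\sqrt{\frac{\log(N^2/n)}{n}}\Big\}.$$

*(ii) If $\delta\in(0,1/4]$ and $\xi\le1$, there is an estimator such that, for all $K\in\mathcal K_\delta$,*

$$\frac1N\,\mathbb E\,\mathrm{KL}(P_K\|\hat P)\le\sqrt\xi\,\exp\big(C_\delta\sqrt{\log(e/\xi)}\big),$$

*where $C_\delta$ depends only on $\delta$.*

By (i), the condition $n/\log N\to\infty$ cannot be weakened as $N\to\infty$. For $\xi\le1$, the lower bound is at least $c\sqrt\xi$ when $n\le N$, and at least $c\sqrt{\xi/\log(e/\xi)}$ otherwise. For fixed $\delta\le1/4$, the minimax error per item over $\mathcal K_\delta$ is therefore $\xi^{1/2+o(1)}$ as $\xi\to0$ with $n\le cN^2$.

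### 6.2 Particular case of small sets

When the mean cardinality $\operatorname{tr}K$ is much smaller than $N$, the error should be compared with it rather than with $N$. If $\operatorname{tr}K=k$, it takes $N/k$ samples to see each item once on average. Polylogarithmically many occurrences per item turn out to suffice.

**Theorem 6** *Let $1\le k\le N$, $\varepsilon\in(0,1/2]$ and $n\ge\frac Nk\big(\frac{\log 2N}{\varepsilon}\big)^C$. There is an estimator such that $\mathbb E\,\mathrm{KL}(P_K\|\hat P)\le\varepsilon k$ for all $K\in\mathcal K$ with $\operatorname{tr}K\le k$.*

The proof in Appendix G reduces the problem to Proposition 1 by subsampling the ground set, an idea used for simulation by Dereziński (2019). The estimators in Theorems 5(ii) and 6 are mixtures of exponentially many DPPs and are not computationally efficient.

## 7 Conclusion

The law of a DPP depends continuously on the entries of its kernel, with a modulus per item that does not involve the dimension. This justifies sparsity penalties for dense kernels and shows that logarithmically many samples are necessary and sufficient for a fixed small error per item. Three questions remain open: whether the exponent $1/2$ holds without the spectral restriction of Theorem 5(ii), whether an algorithm can have cost polynomial in both $N$ and $1/\varepsilon$, and how many samples the unpenalized likelihood needs for this loss.

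## References

Anonymous. Kernel matrix estimation of a determinantal point process from a finite set of samples: Properties and algorithms. Manuscript under review, n.d.

Y. Baraud. Estimation of the density of a determinantal process. *Confluentes Mathematici*, 5(1), 2013.

Y. Baraud. Robust Bayes-like estimation of the distribution of a determinantal process. arXiv:2611.09426, 2026.

V.-E. Brunel, A. Moitra, P. Rigollet, and J. Urschel. Rates of estimation for determinantal point processes. In *COLT*, 2017.

X. Cao, A. Tilloy, and A. De Luca. Entanglement in a fermion chain under continuous monitoring. *SciPost Physics*, 7, 2019.

M. Dereziński. Fast determinantal point processes via distortion-free intermediate sampling. In *COLT*, 2019.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 23, 2013.

M. Frank and P. Wolfe. An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, 3, 1956.

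J. Gillenwater, A. Kulesza, E. Fox, and B. Taskar. Expectation-maximization for learning determinantal point processes. In *NIPS*, 2014.

E. Grigorescu, B. Juba, K. Wimmer, and N. Xie. Hardness of maximum likelihood learning of DPPs. In *COLT*, 2022.

W. B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemporary Mathematics*, 26, 1984.

A. Kulesza and B. Taskar. Determinantal point processes for machine learning. *Foundations and Trends in Machine Learning*, 5(2–3), 2012.

R. Lyons and A. Thom. Invariant coupling of determinantal measures on sofic groups. *Ergodic Theory and Dynamical Systems*, 36(2), 2016.

O. Macchi. The coincidence approach to stochastic point processes. *Advances in Applied Probability*, 7(1), 1975.

A. Marcus, D. Spielman, and N. Srivastava. Interlacing families I: Bipartite Ramanujan graphs of all degrees. *Annals of Mathematics*, 182(1), 2015.

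Z. Mariet and S. Sra. Fixed-point algorithms for learning determinantal point processes. In *ICML*, 2015.

A. Mészáros. Limiting entropy of determinantal processes. *Annals of Probability*, 48(5), 2020.

R. Pemantle and Y. Peres. Concentration of Lipschitz functionals of determinantal and other strong Rayleigh measures. *Combinatorics, Probability and Computing*, 23(1), 2014.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62(7), 2016.

J. Rising, A. Kulesza, and B. Taskar. An efficient algorithm for the symmetric principal minor assignment problem. *Linear Algebra and its Applications*, 473, 2015.

M. Rudelson and R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electronic Communications in Probability*, 18, 2013.

J. A. Soloff, A. Guntuboyina, and M. I. Jordan. Covariance estimation with nonnegative partial correlations. arXiv:2007.15252, 2020.

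J. A. Tropp. Freedman's inequality for matrix martingales. *Electronic Communications in Probability*, 16, 2011.

J. Urschel, V.-E. Brunel, A. Moitra, and P. Rigollet. Learning determinantal point processes with moments and cycles. In *ICML*, 2017.

Y. Yang and A. Barron. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27(5), 1999.

## A Proof of Theorem 1

By continuity, we may assume that $K=K(L)$ and $K'=K(L')$ with $L,L'\succ0$.

**Observation process.** Let $x\in\{0,1\}^N$ be the indicator of $\mathbf X\sim P_K$, let $\beta$ be an independent standard Brownian motion in $\mathbb R^N$, and set $h_t=t(x-\frac12\mathbf 1)+\beta_t$. As a function of $x$, the likelihood of the path up to time $t$ is proportional to $e^{\langle x,h_t\rangle}$. Given this path, $\mathbf X$ is therefore the L-ensemble with kernel $L(h_t)$, where $L(h)_{ij}=e^{(h_i+h_j)/2}L_{ij}$. Define

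$$S(h)=K(L(h))-\tfrac12I,\qquad S'(h)=K(L'(h))-\tfrac12I,\qquad H=S-S',\qquad M=\tfrac12(S+S').$$

The matrices $S,S',M$ have spectral norm at most $1/2$. We write $H_t=H(h_t)$, so that $H_0=K-K'$.

By the innovation theorem of filtering, there is a standard Brownian motion $w$ such that

$$dh_{t,k}=S_{kk}(h_t)\,dt+dw_{t,k}.$$

If instead $\mathbf X\sim P_{K'}$, the drift is $S'_{kk}(h_t)$. Both drifts are bounded.

Choose $T$ such that a standard Gaussian variable exceeds $\sqrt T/2$ with probability $\delta$. Then $2\delta\le e^{-T/8}$, that is, $e^T\le(2\delta)^{-8}$. The set $\{k:h_{T,k}>0\}$ is $\mathbf X$ with each item flipped independently with probability $\delta$. Data processing and Girsanov's theorem give

$$\mathrm{KL}\big(P_{K^{[\delta]}}\|P_{K'^{[\delta]}}\big)\le\frac12\int_0^T\mathbb E\sum_k(H_t)_{kk}^2\,dt .\tag{10}$$

**Equation for $H$.** Let $E_k=e_ke_k^\top$. We have $\partial_kL(h)=\frac12(E_kL(h)+L(h)E_k)$, and the differential of $L\mapsto K(L)$ is $dK=(I-K)\,dL\,(I-K)$. Hence

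$$\partial_kS=\tfrac14E_k-SE_kS,\qquad \partial_k^2S=-\tfrac14(E_kS+SE_k)+2S_{kk}SE_kS,$$

and likewise for $S'$. Itô's formula yields

$$dS'=\sum_k\big(\tfrac14E_k-S'E_kS'\big)\,dw_k+\Big(\tfrac14\operatorname{Diag}(S)-\tfrac14S'-S'\operatorname{Diag}(H)S'\Big)dt .$$

The equation for $S$ is the case $S'=S$, $H=0$. Subtracting, we obtain

$$dH=-\sum_k(HE_kM+ME_kH)\,dw_k+\Big(S'\operatorname{Diag}(H)S'-\tfrac14H\Big)dt .\tag{11}$$

**Growth of $\|H\|_p$.** On complex diagonal matrices, the linear map $D\mapsto S'DS'$ has norm at most $1/4$ for the entrywise norms with $p=2$ and $p=\infty$. By the Riesz–Thorin theorem, $\|S'\operatorname{Diag}(H)S'\|_p\le\frac14\|H\|_p$. By Hölder's inequality, the drift in (11) thus makes a nonpositive contribution to $d\|H\|_p^p$.

The quadratic variation of $H_{ij}$ has rate

$$V_{ij}=\sum_k(H_{ik}M_{kj}+M_{ik}H_{kj})^2\le2\sum_kH_{ik}^2M_{kj}^2+2\sum_kM_{ik}^2H_{kj}^2 .$$

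The nonnegative matrix $M\circ M$ has row and column sums at most $1/4$, so it has norm at most $1/4$ on $\ell_{p/2}$. It follows that $\|V\|_{p/2}\le\|H\|_p^2$, and hence $\sum_{i,j}|H_{ij}|^{p-2}V_{ij}\le\|H\|_p^p$. All coefficients are bounded, so Itô's formula and Grönwall's lemma give

$$\mathbb E\|H_t\|_p^p\le e^{p(p-1)t/2}\,\|H_0\|_p^p .\tag{12}$$

By the Hölder and Jensen inequalities,

$$\mathbb E\sum_k(H_t)_{kk}^2\le N^{1-2/p}\,e^{(p-1)t}\,\|H_0\|_p^2 .$$

Inserting this bound in (10) proves (5).

**Case $K'=\operatorname{Diag}(K)=I/2$.** Here $S'$ remains diagonal, so $M_{ik}=H_{ik}/2$ for $k\ne i$ and $V_{ii}\le H_{ii}^2+\sum_kH_{ik}^4$. The drift of $H_{ii}$ is $((S'_{ii})^2-\frac14)H_{ii}$, with a nonpositive coefficient. By (12), the function $v(t)=\mathbb E\sum_i(H_t)_{ii}^2$ satisfies

$$v(0)=0,\qquad v'\le v+e^{6t}\|H_0\|_4^4 .$$

Thus $v(t)\le e^{6t}\|H_0\|_4^4$, and (10) is at most $e^{6T}\|H_0\|_4^4$. ∎

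## B Proof of Proposition 1

Flipping changes $\delta N$ items on average. By (3) and Theorem 1 with $p=3$,

$$W(P_K,P_{K'})\le2\delta N+CN(2\delta)^{-8}u^{1/3}.$$

The choice $2\delta=u^{1/27}$ gives the first claim. The second follows from (4), whose right-hand side increases with $W\in(0,N]$. ∎

## C Proofs of Proposition 2 and Theorem 2

**Proposition 2.** Let $g(Z)=\frac13\|Z-A\|_3^3$, a convex function with $\nabla g(Z_j)=G_j$. If $Z_j\in\mathcal K$, the rows of $Z_j-A$ have Euclidean norm at most $3$, so $\|G_j\|_{\rm op}\le\|G_j\|_{\rm row}\le9$. Hence $\chi(G_j)$ and $Z_{j+1}$ lie in $\mathcal K$, which proves the first claim.

In an eigenbasis of $G_j$, the property of $\chi$ gives $\langle G_j,\chi(G_j)\rangle\le\langle G_j,K\rangle+\tau N$. The Hessian of $g$ on $\mathcal K$ is at most $6$, and $\|\chi(G_j)-Z_j\|_2^2\le N$. By Taylor's formula and convexity,

$$g(Z_{j+1})-g(K)\le(1-\tau)\big(g(Z_j)-g(K)\big)+4\tau^2N .$$

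Since $g(0)\le3N$ and $g(K)\le3\tau N$, we get $g(\Phi(A))\le10\tau N$. The triangle inequality concludes. ∎

**Range of a matrix.** Let $\Gamma$ be the graph of the nonzero off-diagonal entries of $A$. A matrix has *range* $r$ if it vanishes on all pairs at distance more than $r$ in $\Gamma$. The matrix $A$ has range $1$. Ranges add under products, and they do not increase under linear combinations or under the entrywise map $u\mapsto u|u|$. These rules assign to all matrices formed in (7), including $\Phi(A)$, a range at most some $r=r(\tau)$.

**Theorem 2(i).** Let $A$ be $K$ with the entries of modulus below $\tau$ set to zero. Its graph has degrees at most $\tau^{-2}$.

Take a polynomial $\pi$ within $\tau/4$ of $(u+\tau)/(1-u+\tau)$ on $[0,1]$. On this interval, $\tau/4\le\pi\le4/\tau$ and $|\pi(u)/(1+\pi(u))-u|\le2\tau$. The matrix $L=\pi(\Phi(A))$ has bounded range, so its number of nonzero entries per row is bounded in terms of $\tau$ alone. Moreover,

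$$\|K(L)-\Phi(A)\|_3^3\le\|K(L)-\Phi(A)\|_2^2\le4\tau^2N .$$

For small $\tau$, Propositions 2 and 1 give $\mathrm{KL}(P_K\|Q_L)\le CN\tau^{1/27}\log(1/\tau)$, which is at most $\varepsilon N$ if $\tau$ is small enough. ∎

**Theorem 2(ii).** Let $\ell(y)=(y+\sqrt{y^2+4})/2$ be the positive solution of $\ell-1/\ell=y$, and let $\psi$ be a primitive of $\ell/(1+\ell)$. Let $Y$ minimize $\operatorname{tr}\psi(Y)-\langle Y,K\rangle$ over the compact convex set of symmetric matrices with $\|Y\|_{\rm row}\le R$.

Put $L=\ell(Y)$ and $H=K-K(L)$. Then $L-L^{-1}=Y$, and the spectrum of $L$ lies in $[(R+1)^{-1},R+1]$. The gradient of the objective at $Y$ is $-H$, so $\langle H,Y'\rangle\le\langle H,Y\rangle$ for all feasible $Y'$. The matrix $Y'=R\,H\circ|H|$ is feasible, and therefore

$$R\|H\|_3^3\le\langle H,Y\rangle .$$

Evaluate the right-hand side in an eigenbasis of $Y$, using $0\preceq K\preceq I$. An eigenvalue $y\ge0$ contributes at most $y/(1+\ell)=1-1/\ell\le1$. An eigenvalue $y<0$ contributes at most $|y|\ell/(1+\ell)=1-\ell\le1$. Hence $\|H\|_3^3\le N/R$, and Proposition 1 applies with $u=1/R$ and $b=R+1$. ∎

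## D Proof of Theorem 3

For $R\ge1$, define

$$\mathcal L_1(R)=\{L\succeq R^{-1}I:\|L\|_{\rm row}\le R\},\qquad\mathcal L_2(R)=\{L\succ0:\|L-L^{-1}\|_{\rm row}\le R\}.$$

**Location of the minimizers.** Since $f_{\rm ML}\ge0$ and $f_{\rm ML}(I)=N\log2$, we have $\hat L_2\in\mathcal L_2(1/\nu)$.

For $L=\hat L_1$, fix an item $i$ and consider the feasible curve $\nu I+D_s(L-\nu I)D_s$, where $D_s=I+(s-1)e_ie_i^\top$. The derivatives at $s=1$ are as follows.

- For $\log\det(L+I)$, it is $2[(L-\nu I)(L+I)^{-1}]_{ii}\ge0$.
- For $\log\det L_X$, it is $2[I-\nu L_X^{-1}]_{ii}\le2$ if $i\in X$, and $0$ otherwise.
- For $\|L\|_1$, it is $2(\sum_j|L_{ij}|-\nu)$.

The derivative of the criterion vanishes, so $\sum_j|L_{ij}|\le\nu+1/\nu$. Thus $\hat L_a\in\mathcal L_a(2/\nu)$ for $a=1,2$.

**Uniform deviation.** We claim that, for $a=1,2$,

$$\mathbb E\sup_{L\in\mathcal L_a(R)}\big(\bar f(L)-f_{\rm ML}(L)\big)\le CN\,\xi^{1/4}R\log(2R).\tag{13}$$

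Let $Y=L$ if $a=1$, and $Y=L-L^{-1}$ if $a=2$. In both cases $K(L)\in\mathcal K_{1/(R+2)}$. Also, $K(L)$ is obtained by applying a $1$-Lipschitz scalar function to $Y$, so the map $Y\mapsto K(L)$ is $1$-Lipschitz in Frobenius norm.

Round the entries of $Y$ toward zero to multiples of $\eta$. The squared Frobenius error is at most $\eta RN$. Each rounded row is $\eta$ times an integer vector of $\ell_1$ norm at most $R/\eta$, so rounding splits $\mathcal L_a(R)$ into at most $(2N+1)^{NR/\eta}$ cells. Choose one representative per cell.

By (1), the gradient of $K\mapsto\log P_K(X)$ is $2(D_X+2K-I)^{-1}$. Its Frobenius norm is at most $(R+2)\sqrt N$ on the convex set $\mathcal K_{1/(R+2)}$. Within a cell, $\log Q_L(X)$ therefore varies by at most $2(R+2)N\sqrt{\eta R}$, for every $X$.

Each $\log Q_L$ is $\log(R+1)$-Lipschitz for the Hamming distance. By (2) and the maximal inequality for sub-Gaussian variables, the expected largest deviation over the representatives is at most $CN\log(2R)\sqrt{R\xi/\eta}$. The choice $\eta=\sqrt\xi/R$ proves (13).

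**Conclusion.** Write $\nu\mathcal P_a$ for the penalty in (8) or (9). For any fixed feasible $L$, we have $f_{\rm ML}(\hat L_a)\le f_{\rm ML}(L)+\nu\mathcal P_a(L)$. Taking expectations and using (13) with $R=2/\nu$ gives

$$\mathbb E\,\mathrm{KL}(P_K\|Q_{\hat L_a})\le\mathrm{KL}(P_K\|Q_L)+\nu\mathcal P_a(L)+CN\xi^{1/20}\log(2/\xi).$$

For $a=1$, take $L$ from Theorem 2(i). It is feasible once $\nu\le1/d$, and $\|L\|_1\le d^2N$. The worst-case error per item thus has upper limit at most $\varepsilon$ as $\xi\to0$, for every $\varepsilon>0$.

For $a=2$, take $L$ from Theorem 2(ii) with $R=\nu^{-27/28}$. The error per item is at most $C\xi^{1/140}\log(2/\xi)\le C\xi^{1/150}$. ∎

## E Proof of Theorem 4

**Parameters.** Fix a small $\tau$, and let $r=r(\tau)$ be as in Appendix C. Choose $k_0$ with $\sum_{k>k_0}(1-2\tau)^k\le\tau$, and set $m=2rk_0$.

Two real symmetric matrices with the same principal minors are conjugate by a diagonal sign matrix (see Rising et al., 2015). They thus have the same product of entries along every cycle. By compactness, there is $\gamma\in(0,\tau^2/192]$ with the following property: if two kernels of size at most $m$ have principal minors within $3\gamma$, their products along any cycle differ by less than $(3\tau/8)^m$.

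For $C_\varepsilon$ large enough, Hoeffding's inequality and a union bound show that, with probability at least $1-1/N$,

$$|\hat\Delta_J-\det K_J|\le\gamma\qquad\text{for all }|J|\le m .$$

We work on this event.

**Steps 1 to 4.** We have $\big|a_{ij}-|K_{ij}|\big|\le\sqrt{3\gamma}\le\tau/8$. On the edges of $\Gamma$, it follows that $|K_{ij}|\ge3\tau/8$ and $a_{ij}\le\frac43|K_{ij}|$. In particular, the degrees are at most $8\tau^{-2}$.

Define $A$ like $\hat A$, but with the true signs of the $K_{ij}$. Then $\|A-K\|_\infty\le\tau$, and the rows of $A$ and $\hat A$ have norm at most $2$. Step 2 has a solution and, by the choice of $\gamma$, it records the true sign of each cycle. The system in Step 3 is therefore solvable.

**Effect of the remaining sign errors.** The edge signs $s_{ij}=\hat A_{ij}/A_{ij}$ have product $+1$ along every cycle of length at most $m$, hence along every closed walk of length at most $m$. For $i,j$ at distance at most $m/2$, we can thus define $s_{ij}$ as the product along any walk of length at most $m/2$ from $i$ to $j$.

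For a matrix $B$ of range at most $m/2$, write $B^s=(s_{ij}B_{ij})$. This operation is linear, fixes diagonal entries, and commutes with the entrywise map $u\mapsto u|u|$. Concatenating walks shows that $(B_1B_2)^s=B_1^sB_2^s$ whenever the two ranges sum to at most $m/2$.

Since $\hat A=A^s$, it follows that $\hat K=\tilde K^s$, where $\tilde K=\Phi(A)^{[\tau]}$. For all $X$ and $k\le k_0$, it also follows that

$$\operatorname{tr}\big(D_X(2\hat K-I)\big)^k=\operatorname{tr}\big(D_X(2\tilde K-I)\big)^k .$$

By Proposition 2, both $2\hat K-I$ and $2\tilde K-I$ have spectral norm at most $1-2\tau$. Expanding the logarithm of (1) in a power series gives

$$|\log P_{\hat K}(X)-\log P_{\tilde K}(X)|\le2\tau N\qquad\text{for all }X .$$

Proposition 2 also gives $\|\tilde K-K\|_3^3\le C\tau N$. By Proposition 1 with $b=1/\tau$,

$$\mathrm{KL}(P_K\|P_{\hat K})\le CN\tau^{1/27}\log(1/\tau)+2\tau N,$$

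which is at most $\varepsilon N$ for small $\tau$.

**Complexity.** Step 1 costs $O(nN^2)$. As degrees are bounded, there are $O_\varepsilon(N)$ edges and short cycles. Gaussian elimination and the bounded number of matrix products in (7) cost $O_\varepsilon(N^3)$. ∎

## F Proof of Theorem 5

### F.1 Lower bound

Let $\Lambda=\log(N^2/n)$, $d=\lceil\sqrt{C_1n/\Lambda}\,\rceil$ and $q=\lfloor N/(2d)\rfloor$, where $C_1$ is a large constant. If the constant $c$ in the assumption is small enough, then $\Lambda\ge C_1$, $d\le2\sqrt n$ and $q\ge N/(4d)\ge e^{\Lambda/2}/8$. We may thus assume that $q$ exceeds any given constant and that $d^2\log q\ge C_1n/4$. It suffices to prove a lower bound $cq$ on the divergence.

**A family of graphs.** Consider the $d\times d$ arrays of $q\times q$ permutation matrices. Each describes a $d$-regular bipartite graph with $qd^2$ edges.

The number $F$ of fixed points of a uniform permutation satisfies $\mathbb Ez^F\le e^{z-1}$ for $z\ge1$. By Markov's inequality with $z=q/2$, a uniform array shares at least half of its edges with a given one with probability at most $(2e/q)^{qd^2/2}$. A greedy choice yields a family $\mathcal G$ whose members pairwise share less than half of their edges, with

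$$\log|\mathcal G|\ge\tfrac14qd^2\log q\ge C_1nq/16 .$$

Every $d$-regular bipartite graph has a signing whose adjacency matrix has norm at most $2\sqrt d$ (Marcus et al., 2015). Each $G\in\mathcal G$ hence supports a $qd\times qd$ matrix $B$ with nonzero entries $\pm1/(4\sqrt d)$ and $\|B\|_{\rm op}\le1/2$. Let $P_G$ be the DPP with kernel

$$\frac12\begin{pmatrix}I&B\\B^\top&I\end{pmatrix},$$

completed by independent fair coins on the remaining items. This kernel is in $\mathcal K_{1/4}$. The second part of Theorem 1, with $\delta=1/4$, gives

$$\mathrm{KL}(P_G\|P_{I/2})\le C\|B\|_4^4\le Cq .\tag{14}$$

**Separation.** Encode the two sides of the graph by sign vectors $x$ and $y$, with corresponding diagonal matrices $D_x$ and $D_y$. By (1), their joint law is proportional to $\det(I-D_yB^\top D_xB)$. So $x$ is uniform and, given $x$, the vector $y$ encodes the DPP with kernel $(I-B^\top D_xB)/2$. Its mean is $\mu_G(x)=-(B\circ B)^\top x$.

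In sign encoding, a DPP with kernel $K$ has covariance $4(\operatorname{Diag}(K)-K\circ K)\preceq4I$. Exponential tilts of L-ensembles are L-ensembles, so

$$\log\mathbb E_G\big[e^{\langle h,y\rangle}\mid x\big]\le\langle h,\mu_G(x)\rangle+2\|h\|_2^2 .$$

Let $G\ne G'$ and write $\mu_G(x)-\mu_{G'}(x)=\Xi x$. Then $\|\Xi\|_{\rm op}\le1/8$ and $\|\Xi\|_2^2\ge q/256$. The Cauchy–Schwarz inequality with $h=\Xi x/8$ gives

$$\Big(\sum_y\sqrt{P_G(y|x)P_{G'}(y|x)}\Big)^2\le\mathbb E_G[e^{-\langle h,y\rangle}|x]\ \mathbb E_{G'}[e^{\langle h,y\rangle}|x]\le e^{-\|\Xi x\|_2^2/16}.$$

By the Hanson–Wright inequality (Rudelson & Vershynin, 2013), $\|\Xi x\|_2\ge\frac12\|\Xi\|_2$ except with probability $2\exp(-c\|\Xi\|_2^2/\|\Xi\|_{\rm op}^2)$. Averaging over $x$, we obtain an absolute constant $c_0\in(0,1]$ such that

$$\langle\sqrt{P_G},\sqrt{P_{G'}}\rangle\le3e^{-c_0q}.$$

**Fano's inequality.** For any law $Q$, let $\mathcal G_Q=\{G:\mathrm{KL}(P_G\|Q)\le c_0q/2\}$. By Jensen's inequality, $\langle\sqrt{P_G},\sqrt Q\rangle\ge e^{-c_0q/4}$ on this set. If the set is nonempty, then

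$$e^{-c_0q/2}\le\Big\|\frac1{|\mathcal G_Q|}\sum_{G\in\mathcal G_Q}\sqrt{P_G}\Big\|_2^2\le\frac1{|\mathcal G_Q|}+3e^{-c_0q}.$$

Hence $|\mathcal G_Q|\le e^q$ for large $q$. Draw $G$ uniformly from $\mathcal G$. By (14), its mutual information with the samples is at most $Cnq$. Fano's inequality for lists gives

$$\mathbb P(G\in\mathcal G_{\hat P})\le\frac{Cnq+\log2}{C_1nq/16-q}\le\frac12$$

when $C_1$ is large enough. ∎

### F.2 Upper bound

Given laws $Q_1,\dots,Q_J$ and the uniform prior on them, let $\hat P$ be the average of the Bayes predictive laws after $0,1,\dots,n$ observations. For samples from any law $P$, the chain rule gives (Yang & Barron, 1999)

$$\mathbb E\,\mathrm{KL}(P\|\hat P)\le\min_j\mathrm{KL}(P\|Q_j)+\frac{\log J}{n+1}.\tag{15}$$

Round the entries of each $K_0\in\mathcal K$ toward zero to multiples of $\eta$. A rounded row is $\eta$ times an integer vector $z$ with $\|z\|_1\le\|z\|_2^2\le\eta^{-2}$. This splits $\mathcal K$ into at most $(2N+1)^{N/\eta^2}$ cells, each of entrywise diameter at most $2\eta$. Choose a kernel $K_j$ in each cell and let $Q_j=P_{K_j^{[\delta]}}$.

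Every $K\in\mathcal K_\delta$ is of the form $K_0^{[\delta]}$. By (5), (6) and (15),

$$\frac1N\,\mathbb E\,\mathrm{KL}(P_K\|\hat P)\le(2\delta)^{-8(p-1)}(2\eta)^{2-4/p}+\frac{C\xi}{\eta^2}.$$

It remains to take $\eta=\xi^{1/4}$ and $p=2+\sqrt{\log(1/\xi)}$. ∎

## G Proof of Theorem 6

Let $\alpha>0$ be small, $\lambda=3\alpha^{-2}\log(N^2/\alpha)$ and $\eta=(\alpha/\lambda)^{27}$. Independent thinning replaces $K$ by $(1-2\alpha)K$ at transport cost at most $2\alpha k$. We first cover, in transport distance, the kernels with $K\preceq(1-2\alpha)I$ and $\operatorname{tr}K\le k$.

**Cells.** Let $\pi_i$ be the smallest positive multiple of $1/N$ which is at least $\min(1,\lambda K_{ii})$. There are at most $N^N$ possible vectors $\pi$, and $\sum_i\pi_i\le2\lambda k$.

The matrix $(K_{ij}/\sqrt{\pi_i\pi_j})$ is the Gram matrix of vectors of norm at most one. By the lemma of Johnson & Lindenstrauss (1984), it is entrywise within $\eta/4$ of the Gram matrix of vectors of norm at most $2$ in dimension $C\eta^{-2}\log N$. Round these vectors to a $c\eta$-net. This splits the kernels into at most $\exp(CN\eta^{-3}\log N)$ cells such that two kernels $K,K'$ of a cell have the same $\pi$ and satisfy

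$$|K_{ij}-K'_{ij}|\le\eta\sqrt{\pi_i\pi_j}\qquad\text{for all }i,j.\tag{16}$$

**Subsampling.** Let $\zeta_i$ be independent Bernoulli variables with means $\pi_i$. For $0\le j\le N$, let $Z_j$ be diagonal with entries $\zeta_i/\pi_i$ for $i\le j$ and $1$ for $i>j$. Set $K^{(j)}=Z_j^{1/2}KZ_j^{1/2}$. Every principal minor of $K^{(j)}$ is a martingale in $j$. Moreover, $K^{(j)}$ has the same spectrum as $K+Y_j$, where

$$Y_j=\sum_{i\le j}(\zeta_i/\pi_i-1)\,v_iv_i^\top,\qquad v_i=K^{1/2}e_i .$$

The terms with $\pi_i=1$ vanish. The others have norm at most $1/\lambda$, and their second moments sum to at most $I/\lambda$. The matrix Freedman inequality (Tropp, 2011) gives

$$\mathbb P\big(\exists j:\lambda_{\max}(Y_j)\ge\alpha\big)\le N\exp\Big(-\frac{\lambda\alpha^2/2}{1+\alpha/3}\Big)\le\frac\alpha N .$$

Take $K,K'$ in the same cell and use the same $\zeta$ for both. Let $\theta$ be the first $j$ at which this event occurs for $K$ or $K'$, with $\theta=N$ if there is none. Since $1/\lambda\le\alpha$, both stopped matrices lie in $\mathcal K$. Optional stopping of the principal minors shows that

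$$P_K=\mathbb E\,P_{K^{(\theta)}},\qquad P_{K'}=\mathbb E\,P_{K'^{(\theta)}} .$$

When $\theta=N$, both kernels are supported on $\{i:\zeta_i=1\}$, and by (16) they differ entrywise by at most $\eta$. Proposition 1 on this ground set and the convexity of $W$ yield

$$W(P_K,P_{K'})\le N\cdot\frac{2\alpha}N+C\eta^{1/27}\sum_i\pi_i\le C\alpha k .$$

**Estimation.** Choose one kernel $K_j$ per cell and let $Q_j=P_{K_j^{[\delta]}}$ with $\delta=\alpha k/N$. Every DPP with $\operatorname{tr}K\le k$ is within transport distance $C\alpha k$ of some $Q_j$. By (4) with $b=1/\delta$ and by (15),

$$\mathbb E\,\mathrm{KL}(P_K\|\hat P)\le C\alpha k\log(2N/\alpha)+\frac{CN\log N}{\eta^3n}.$$

With $\alpha=c(\varepsilon/\log2N)^2$, the first term is at most $\varepsilon k/2$. The quantity $\eta^{-3}$ is then bounded by a fixed power of $(\log2N)/\varepsilon$, so the second term is at most $\varepsilon k/2$ under the stated condition on $n$. ∎
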